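# Oracle Inequalities for Cross Validation with an Averaged Oracle

Claude

*Autonomous unpublished manuscript*

**Summary:** Oracle inequalities for cross validation compare the selected estimator with the best candidate fitted to a single training sample. We replace this benchmark by the best candidate *averaged over all training samples*. This oracle uses every observation and can have much smaller risk. For $K$ arbitrary estimators and quadratic risk we obtain an inequality with constant $1$ on its squared bias and $1+\delta$ on its variance. The remainder is of order $(\log K/n)\log(n/\log K)$ when a fixed fraction of the data is used for training. A lower bound shows that, for fixed small $\delta$, no procedure has a remainder of smaller order. The upper bound extends to smooth convex risks and needs neither stability of the estimators nor exponential moments. A penalized version competes with the old and the new oracle simultaneously.

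*AMS subject classification:* Primary: 62G05, 62G09; Secondary: 62C20

*Key words and phrases:* Model selection, oracle inequality, subagging, U-statistic, minimax lower bound

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent with common law $P$, and that a parameter $\theta$ in a convex set $\Theta$ is judged by a finite convex risk

$$R(\theta)=\int L(x,\theta)\,dP(x).$$

Our procedures are unchanged if a function of $x$ alone is subtracted from the loss, and we assume that this has been done so that $R\ge0$. We are given estimators $\theta_1,\dots,\theta_K$, each a symmetric function of $n^0<n$ observations with values in $\Theta$. A split $S$, independent of the data, yields a training sample of size $n^0$, with empirical measure $\mathbb P_S^0$, and a test sample of size $n^1=n-n^0$.

Theorem 2.3 of van der Vaart, Dudoit and van der Laan (2006) concerns the cross-validated index $\hat k$. Under exponential moment conditions and a variance condition with exponent $p\in[1,2]$, it gives

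$$\mathrm ER\big(\theta_{\hat k}(\mathbb P_S^0)\big)\le(1+2\delta)\,\mathrm E\min_k\mathrm E_SR\big(\theta_k(\mathbb P_S^0)\big)+O\Big(\frac{\log K}{(n^1)^{1/p}}\Big).\tag{1.1}$$

The first estimator that these authors suggest for actual use is the average $\mathrm E_S\theta_{\hat k}(\mathbb P_S^0)$. The oracle in (1.1), however, is not allowed to average its fits. Our aim is to move $\mathrm E_S$ inside $R$ on the right side.

Write $\mathbb P_T$ for the empirical measure of $(X_i: i\in T)$, and set

$$\theta_{k,m}=\binom m{n^0}^{-1}\sum_{T\subset\{1,\dots,m\},\ \#T=n^0}\theta_k(\mathbb P_T)\quad(n^0\le m\le n),\qquad\bar\theta_k=\theta_{k,n}.$$

Thus $\bar\theta_k$ is the subagged version of $\theta_k$ (Breiman (1996), Bühlmann and Yu (2002)). It is the average of $\mathrm E_S\theta_k(\mathbb P_S^0)$ over all orderings of the data. By convexity, for every splitting scheme,

$$\mathrm ER(\bar\theta_k)\le\mathrm ER\big(\mathrm E_S\theta_k(\mathbb P_S^0)\big)\le\mathrm ER\big(\theta_k(\mathbb P_S^0)\big).$$

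We compete with the smallest of these three risks, minimized over $k$, and call this benchmark the *averaged oracle*. The difficulty is that no observation is left on which to test $\bar\theta_k$.

Let $\Theta$ lie in a separable Hilbert space, whose norm may depend on $P$, and assume that $\mathrm E\|\theta_{k,n^0}\|^2<\infty$. The variances of the averaged fit and of a single fit are

$$V_k=\mathrm E\|\bar\theta_k-\mathrm E\bar\theta_k\|^2,\qquad W_k=\mathrm E\|\theta_{k,n^0}-\mathrm E\theta_{k,n^0}\|^2.$$

**Example 1.1 (regression).** For observations from the model $Y=\theta_0(X)+\varepsilon$ and centered squared error loss, $R(\theta)=\|\theta-\theta_0\|^2$, with the $L_2$-norm of the design. Put $B_k=\|\mathrm E\bar\theta_k-\theta_0\|$. A single fit has expected risk $B_k^2+W_k$, and the averaged fit has expected risk $B_k^2+V_k$. Always $V_k\le(n^0/n)W_k$, by (2.4) below. The gain can be decisive: the nearest neighbor estimator is inconsistent, while its subagged version can be rate optimal (Biau et al. (2010)).

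**Example 1.2 (multivariate mean).** For vectors with mean $\theta_0$ and loss $\|x-\theta\|^2-\|x-\theta_0\|^2$, the same formulas hold with the Euclidean norm. We shall see in Section 6 that, already in dimension one, ordinary cross validation can miss the averaged oracle by a constant.

The size of our remainder is governed by

$$\ell=1+\frac{\log(n/\log K)}{\log(n/n^0)}.\tag{1.2}$$

In both examples, for bounded estimators and bounded error variance, we construct $\hat\theta$ with

$$\mathrm E\|\hat\theta-\theta_0\|^2\le\min_k\big[B_k^2+(1+\delta)V_k\big]+O\Big(\frac{\ell\log K}{\delta n}\Big).\tag{1.3}$$

The factor $\ell$ is logarithmic if $n^0/n$ is fixed, and bounded if $n^0\le n^a$ for a fixed $a<1$. We also prove that it cannot be avoided, even with Gaussian observations.

Inequality (1.1) and its hold-out version have been refined in several ways. Mitchell and van de Geer (2009) and Kwon et al. (2018) weaken the tail conditions. Aggregation on a test sample gives leading constant one with remainder $\log K/n^1$; see Audibert (2007, 2009), Lecué and Rigollet (2014), Mendelson (2019) and Høgsgaard et al. (2026). Lecué and Mitchell (2012) and Maillard et al. (2021) study procedures that average over splits. When the estimators are arbitrary, the oracle in all these results is fitted without the test sample. Full-sample oracles are available under additional structure, such as stability (Lecué and Mitchell (2012)) or affine dependence on Gaussian data (Bellec (2018)).

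The work closest to ours concerns bagging. Petersen et al. (2007) propose to cross-validate bagged estimators in an outer loop, and we adopt this design. Applied to it, (1.1) gives a comparison with bags built from the outer training sample only. Soloff et al. (2024) show that bagging stabilizes every bounded algorithm. A bound of their type charges order $t/n^1$ for withholding $t$ observations, and balancing this against $\log K/t$ gives the remainder $(\log K/n^1)^{1/2}$. The out-of-bag method of Du et al. (2024) does target the full-sample bag, also with error bounds of square-root order. To our knowledge (1.3) is the first fast-rate inequality for the averaged oracle with arbitrary estimators, and the optimal remainder was not known.

Throughout $K\ge2$ and $n\ge3\log K$. Because $n^1/n\le\log(n/n^0)\le n^1/n^0$, we then have

$$\frac1{n^1}\le\frac\ell n\le\frac{2\log(n/\log K)}{n^1}.$$

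The letters $c$ and $C$ denote positive universal constants, and $\lesssim$ means inequality up to such a constant. All maps are assumed measurable, and ties are broken by the smallest index.

The main result is Theorem 2.3. Section 3 uses penalties to adapt to $\delta$ and to attain both oracles with one estimator. Sections 4 and 5 treat regression. Section 6 treats the multivariate mean and contains the lower bound, Theorem 6.2. The longer proofs are in Section 7.

## 2 Oracle inequalities

We withhold the last $t\le n^1$ observations and use them to choose among the averages $\theta_{k,n-t}$. Two losses must be bounded: one from withholding, and one from choosing.

For the first we assume that the curvature of the risk is bounded: for some $\Lambda\ge0$,

$$\theta\mapsto R(\theta)-\Lambda\|\theta\|^2\quad\text{is concave on }\Theta.\tag{2.1}$$

In Examples 1.1 and 1.2 this holds with $\Lambda=1$.

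**Lemma 2.1** *Assume (2.1). Let $0\le t\le n^1$ and $\gamma=\log\big(n/(n-t)\big)/\log(n/n^0)$. Then*

$$\mathrm ER(\theta_{k,n-t})\le\mathrm ER(\bar\theta_k)+\Lambda\big(V_k^{1-\gamma}W_k^\gamma-V_k\big).\tag{2.2}$$

*If $t\le\delta n/(3\ell)$ with $0<\delta\le1$, then*

$$V_k^{1-\gamma}W_k^\gamma-V_k\le\delta\Big(V_k+W_k\frac{\log K}n\Big).\tag{2.3}$$

**Proof:** The variables $\theta_{k,m}$ have a common mean. Let $V(m)$ denote their variances. There is a copy of $\theta_{k,n-t}$ for each subset of $n-t$ observations, and $\bar\theta_k$ is the average of these identically distributed copies. Applying (2.1) to this finite average and taking expectations, we find

$$\mathrm ER(\theta_{k,n-t})\le\mathrm ER(\bar\theta_k)+\Lambda\big(V(n-t)-V(n)\big).$$

The variable $\theta_{k,m}$ is a U-statistic of order $n^0$. Let $\sigma_i^2$ be the second moment of the degenerate component of order $i$ of its kernel. The Hoeffding decomposition (van der Vaart (1998), Section 12.3), applied in each coordinate of an orthonormal basis, gives

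$$V(m)=\sum_{i=1}^{n^0}\binom{n^0}i^2\binom mi^{-1}\sigma_i^2.\tag{2.4}$$

For $0\le j<n^0$ the function $x\mapsto-\log(e^x-j)$ is convex on $[\log n^0,\infty)$, its second derivative being $je^x/(e^x-j)^2$. Since $\log(n-t)=(1-\gamma)\log n+\gamma\log n^0$, summation over $j<i$ yields

$$\binom{n-t}i^{-1}\le\binom ni^{-(1-\gamma)}\binom{n^0}i^{-\gamma}.$$

By Hölder's inequality $V(n-t)\le V_k^{1-\gamma}W_k^\gamma$, which proves (2.2).

For (2.3) put $N=n/\log K\ge e$. As $t\le n/3$,

$$\gamma\log N=(\ell-1)\log\frac n{n-t}\le\frac{3\ell t}{2n}\le\frac\delta2.$$

Hence $\gamma\le\delta/2$ and $N^\gamma\le1+\delta\le2$. The weighted arithmetic-geometric mean inequality now gives

$$V_k^{1-\gamma}W_k^\gamma=N^\gamma V_k^{1-\gamma}(W_k/N)^\gamma\le N^\gamma(V_k+\gamma W_k/N)\le(1+\delta)V_k+\delta W_k/N.\qquad\square$$

The geometric mean in (2.2) is what produces a fast rate. With an arithmetic mean the cost would be of order $\gamma W_k$, which is too large when $V_k$ is much smaller than $W_k$.

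For the second step any hold-out method could be used, including the one behind (1.1). We use a method that has leading constant one and requires only variances. It is assembled from known ideas: median-of-means comparisons, as in Kwon et al. (2018) and Mendelson (2019), and a two-stage search over midpoints, as in Mendelson (2019) and Kanade et al. (2024), which goes back to the star estimator of Audibert (2007).

Let $\vartheta_1,\dots,\vartheta_K\in\Theta$ be fixed, and let $b\ge2\log K$ be an integer. From $t\ge2b-1$ observations form $2b-1$ disjoint blocks of size $\lfloor t/(2b-1)\rfloor$. Let $\hat G_{kl}$ be the median of the block averages of

$$x\mapsto L(x,\vartheta_k)-L\big(x,\tfrac12(\vartheta_k+\vartheta_l)\big).$$

Define

$$\hat k=\operatorname*{argmin}_k\max_l\big(3\hat G_{kl}-4\hat G_{lk}\big),\qquad\hat l=\operatorname*{argmax}_l\big(6\hat G_{\hat kl}-(\hat G_{\hat kl}\vee\hat G_{l\hat k})\big),\tag{2.5}$$

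and put $\hat\vartheta=\frac12(\vartheta_{\hat k}+\vartheta_{\hat l})$. The performance of this rule depends on

$$v(\theta,\theta')=\operatorname{var}\Big[L(X_1,\theta)-L\Big(X_1,\frac{\theta+\theta'}2\Big)\Big],\qquad J(\theta,\theta')=\frac{R(\theta)+R(\theta')}2-R\Big(\frac{\theta+\theta'}2\Big).$$

We assume that, for some $D>0$, $0\le\eta\le1/2$ and $1\le p\le2$,

$$v(\theta,\theta')\le D\Big(J(\theta,\theta')+\eta\,\frac{R(\theta)+R(\theta')}2\Big)^{2-p},\qquad\theta,\theta'\in\Theta.\tag{2.6}$$

In our applications $\eta=0$ and $p=1$. The next lemma is proved in Section 7.1.

**Lemma 2.2** *Assume (2.6). There is a variable $Z\ge0$, with $\mathrm P(Z>z)\le z^{-b}$ for all $z>0$, such that, for $C_0=2200$,*

$$R(\hat\vartheta)\le(1+\eta)\min_kR(\vartheta_k)+\Big(\frac{C_0DbZ}t\Big)^{1/p}.$$

Take $b=\lceil2\log K\rceil$, and let $\hat\theta_t$ be the result of applying (2.5) to $\vartheta_k=\theta_{k,n-t}$ and the last $t$ observations. This estimator does not use $D$, $\eta$, $p$, $\Lambda$ or the norm.

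**Theorem 2.3** *Assume (2.1) and (2.6). For arbitrary estimators $\theta_1,\dots,\theta_K$, for $2b-1\le t\le n^1$, and with $\gamma$ as in Lemma 2.1,*

$$\mathrm ER(\hat\theta_t)\le(1+\eta)\min_k\Big[\mathrm ER(\bar\theta_k)+\Lambda\big(V_k^{1-\gamma}W_k^\gamma-V_k\big)\Big]+C\Big(\frac{D\log K}t\Big)^{1/p}.$$

*In particular, if $0<\delta\le1$ and $t(\delta)=\lfloor\delta n/(3\ell)\rfloor\ge2b-1$, then $\hat\theta=\hat\theta_{t(\delta)}$ satisfies*

$$\mathrm ER(\hat\theta)\le(1+\eta)\min_k\Big[\mathrm ER(\bar\theta_k)+\delta\Lambda\Big(V_k+W_k\frac{\log K}n\Big)\Big]+C\Big(\frac{D\,\ell\log K}{\delta n}\Big)^{1/p}.\tag{2.7}$$

**Proof:** Apply Lemma 2.2 conditionally on $X_1,\dots,X_{n-t}$. Since $b\ge2$, we have $\mathrm EZ\le b/(b-1)\le2$, and therefore

$$\mathrm ER(\hat\theta_t)\le(1+\eta)\,\mathrm E\min_kR(\theta_{k,n-t})+C\Big(\frac{D\log K}t\Big)^{1/p}.\tag{2.8}$$

Move the minimum outside the expectation and use (2.2). For (2.7) use also (2.3) and $\delta n/(6\ell)\le t(\delta)\le n^1$. $\square$

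For convex risks, a bound of the form (1.1) is the endpoint $t=n^1$ of (2.8). Indeed, the hypotheses of van der Vaart et al. (2006) imply $PL(\cdot,\theta)^2\le D_0R(\theta)^{2-p}$, where $D_0$ is the supremum of the variance ratio in their remainder. By $(x-y)^2\le2x^2+2y^2$ and convexity of $R$, condition (2.6) then holds for every $\eta\in(0,1/2]$ with $D=6D_0\eta^{p-2}$. As $t$ decreases from $n^1$, the benchmark moves geometrically from the single fit towards the averaged fit. We have not tried to match their numerical constants.

By convexity the theorem remains true if $\hat\theta_t$ is averaged over several choices of the withheld observations, made independently of the data. This gives its multi-fold version. Nor is it necessary to compute complete averages. If $\theta_{k,n-t}$ is replaced by an average over $B$ independently drawn training sets, then the first step of the proof of Lemma 2.1 shows that its expected risk grows by at most $\Lambda W_k/B$.

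## 3 Oracle inequalities with penalties

If averaging gains little, then $t=n^1$ is the better choice, as it avoids the extra logarithm. We now construct a single estimator that serves all values of $t$. In this section (2.6) holds with $\eta=0$, $p=1$ and a known $D$.

Given penalties $\lambda_k\ge0$, replace $\hat G_{kl}$ in (2.5) by $\hat G_{kl}+(\lambda_k-\lambda_l)/2$. The following lemma is proved together with Lemma 2.2.

**Lemma 3.1** *With $Z$ as in Lemma 2.2, the penalized rule satisfies*

$$R(\hat\vartheta)+\tfrac12(\lambda_{\hat k}+\lambda_{\hat l})\le\min_k\big[R(\vartheta_k)+\lambda_k\big]+C_0DbZ/t.$$

Put

$$t_j=\lfloor2^{-j}n^1\rfloor,\qquad b_j=\lceil2\log(K+1)\rceil+j,\qquad a_j=2C_0Db_j/t_j.$$

We run stages $j=0,1,\dots$ for as long as $t_j\ge4b_j$. At stage $j$ the candidates are the averages $\theta_{k,n-t_j}$, each with penalty $2ea_j$. For $j\ge1$ we add the output of the previous stage, with penalty zero. The penalized rule is applied with $b=b_j$ to the observations numbered $n-t_j+1,\dots,n-t_{j+1}$. There are at least $t_j/2$ of these, and they are independent of all the candidates. Let $\hat\theta^*$ be the last output.

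**Theorem 3.2** *Assume (2.1), and (2.6) with $\eta=0$ and $p=1$. There is a universal constant $C$ such that, if $n^1\ge C\log K$, then*

$$\mathrm ER(\hat\theta^*)\le\mathrm E\min_kR\big(\theta_k(\mathbb P_S^0)\big)+\frac{CD\log K}{n^1},\tag{3.1}$$

*and, simultaneously for all $\delta\in(0,1]$ with $\delta n\ge C\ell\log(K\ell/\delta)$,*

$$\mathrm ER(\hat\theta^*)\le\min_k\Big[\mathrm ER(\bar\theta_k)+\delta\Lambda\Big(V_k+W_k\frac{\log K}n\Big)\Big]+\frac{CD\,\ell\log(K\ell/\delta)}{\delta n}.\tag{3.2}$$

**Proof:** Let $\hat\vartheta_j$ be the output of stage $j$, and let $Z_j$ be the corresponding variable in Lemma 3.1. If $j\ge1$ and $\hat\vartheta_j\ne\hat\vartheta_{j-1}$, then at least one of the two selected candidates carries the penalty $2ea_j$. Hence in all cases

$$R(\hat\vartheta_j)\le R(\hat\vartheta_{j-1})+a_j(Z_j-e)^+.$$

The last term has mean at most $a_je^{1-b_j}/(b_j-1)\lesssim D(2/e)^j/n^1$, because $t_j\ge2^{-j-1}n^1$. The sum of these means over all stages is therefore $\lesssim D/n^1$.

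Lemma 3.1 also gives $R(\hat\vartheta_j)\le\min_kR(\theta_{k,n-t_j})+a_j(2e+Z_j)$. It follows that, for every stage $j$ that is run,

$$\mathrm ER(\hat\theta^*)\le\mathrm E\min_kR(\theta_{k,n-t_j})+CDb_j/t_j.$$

The choice $j=0$ gives (3.1). For (3.2) take the first $j$ with $t_j\le t(\delta)$. Then $t_j\ge t(\delta)/2\ge\delta n/(12\ell)$, so that $2^j\le12\ell/\delta$ and $b_j\lesssim\log(K\ell/\delta)$. The condition on $\delta$ ensures that this stage is run, and Lemma 2.1 finishes the proof. $\square$

Thus, under these conditions, $\hat\theta^*$ satisfies (1.1) with leading constant one and also competes with the averaged oracle. The remainder in (3.2) has the same order as that in (2.7) whenever $K\ge\ell/\delta$.

## 4 Least squares regression

In Example 1.1 assume that $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\varepsilon^2\mid X)\le\sigma^2$. Let $\Theta$ be the set of measurable functions bounded by $M$, and let $\theta_0\in\Theta$. In this and the next two sections, $\delta$ and $\hat\theta$ are as in (2.7).

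**Lemma 4.1** *Conditions (2.1) and (2.6) hold with $\Lambda=1$, $\eta=0$, $p=1$ and $D=16M^2+4\sigma^2$.*

**Proof:** The function $R(\theta)-\|\theta\|^2$ is affine. For $h=(\theta-\theta')/2$ we have $J(\theta,\theta')=\|h\|^2$. The loss difference in the definition of $v$ equals

$$h(X)\big(\theta+\tfrac12(\theta+\theta')-2\theta_0\big)(X)-2h(X)\varepsilon.$$

The two terms are orthogonal, with second moments at most $16M^2\|h\|^2$ and $4\sigma^2\|h\|^2$. $\square$

**Corollary 4.2** *For arbitrary estimators bounded by $M$,*

$$\mathrm E\|\hat\theta-\theta_0\|^2\le\min_k\big[B_k^2+(1+\delta)V_k\big]+C(M^2+\sigma^2)\frac{\ell\log K}{\delta n}.$$

**Proof:** Combine (2.7), Lemma 4.1 and $W_k\le M^2$. $\square$

**Example 4.3 (tuning a forest).** Let $k$ index polynomially many bounded tree algorithms, each with its own subsample size, not exceeding $n^0=\lfloor0.9n\rfloor$. Define $\theta_k$ by averaging the tree over its internal randomization and over all subsamples of that size within the training sample. Then $\bar\theta_k$ is the infinite forest grown on all $n$ observations.

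Keep $M$ and $\sigma$ fixed, and suppose that $(\log n)^2/n=o\big(\min_k\mathrm ER(\bar\theta_k)\big)$. Letting $\delta$ tend to zero slowly in (3.2), we obtain

$$\limsup_{n\to\infty}\frac{\mathrm ER(\hat\theta^*)}{\min_k\mathrm ER(\bar\theta_k)}\le1.$$

Nothing is assumed about the design or the splitting rules, and the individual trees may be inconsistent.

## 5 Least absolute deviation regression

Keep $\Theta$ as in Section 4 and use the loss $|y-\theta(x)|-|y-\theta_0(x)|$. Assume that, given $X$, the error has median zero and a density lying between constants $c_1>0$ and $c_2$ on $[-2M,2M]$. No moments of the error are needed.

**Lemma 5.1** *Conditions (2.1) and (2.6) hold with $\Lambda=c_2$, $\eta=0$, $p=1$ and $D=1/c_1$. Moreover $R(\theta)\ge c_1\|\theta-\theta_0\|^2$.*

**Proof:** The function $\phi_x(u)=\mathrm E(|\varepsilon-u|-|\varepsilon|\mid X=x)$ satisfies $\phi_x(0)=\phi_x'(0)=0$. On $[-2M,2M]$ its derivative is absolutely continuous, with $2c_1\le\phi_x''\le2c_2$. Since $R(\theta)=\mathrm E\phi_X\big((\theta-\theta_0)(X)\big)$, this gives (2.1), the lower bound on $R$, and $J(\theta,\theta')\ge c_1\|h\|^2$ for $h=(\theta-\theta')/2$. The loss is Lipschitz with constant one, so $v(\theta,\theta')\le\|h\|^2$. $\square$

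**Corollary 5.2** *For arbitrary estimators bounded by $M$,*

$$\mathrm ER(\hat\theta)\le\Big(1+\frac{\delta c_2}{c_1}\Big)\min_k\mathrm ER(\bar\theta_k)+C\Big(\frac\ell{\delta c_1}+c_2M^2\Big)\frac{\log K}n.$$

**Proof:** Use (2.7) with $W_k\le M^2$ and $V_k\le\mathrm E\|\bar\theta_k-\theta_0\|^2\le\mathrm ER(\bar\theta_k)/c_1$. $\square$

## 6 Multivariate mean

In Example 1.2 let $\Theta$ be the whole Euclidean space. Assume that the eigenvalues of the covariance matrix of $X_1$ are at most $\sigma^2$.

**Corollary 6.1** *In every dimension, and for arbitrary estimators,*

$$\mathrm E\|\hat\theta-\theta_0\|^2\le\min_k\Big[\mathrm E\|\bar\theta_k-\theta_0\|^2+\delta\Big(V_k+W_k\frac{\log K}n\Big)\Big]+C\sigma^2\frac{\ell\log K}{\delta n}.$$

**Proof:** For $h=(\theta-\theta')/2$, the loss difference in the definition of $v$ is a constant minus $2h^TX_1$. Hence $v\le4\sigma^2\|h\|^2=4\sigma^2J$, and (2.7) applies with $\Lambda=1$. $\square$

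For every fixed $\delta\le1/8$, this remainder has the best possible order in $n$, $n^0$ and $K$ jointly.

**Theorem 6.2** *There is a universal $c>0$ with the following property. Let $n$, $n^0$ and $K$ be such that $\ell\le n$. Then there exist a dimension and estimators $\theta_1,\dots,\theta_K$ such that, for every estimator $\tilde\theta$ based on $n$ observations from $N(\theta_0,I)$, there is a $\theta_0$ with*

$$\mathrm E\|\tilde\theta-\theta_0\|^2\ge\min_k\Big[\mathrm E\|\bar\theta_k-\theta_0\|^2+\frac18\Big(V_k+W_k\frac{\log K}n\Big)\Big]+c\,\frac{\ell\log K}n.$$

The proof is in Section 7.2. The estimator $\tilde\theta$ is unrestricted and need not be a combination of the candidates. For $n^0=n/2$, the remainder $\log K/n$ of (3.1) is therefore out of reach for the averaged oracle, by a factor of exact order $\log(n/\log K)$.

The theorem does not show that the dependence on $\delta$ is optimal. Nor does it cover inequalities in which the squared bias is also multiplied by a constant larger than one.

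Neither of the two standard selection rules satisfies Corollary 6.1. In the following examples the observations are univariate standard normal, $\theta_0=0$, $K=2$ and $n^0=n/2$. In both, the corollary gives risk $O(\log n/n)$.

**Example 6.3 (ordinary cross validation).** Let $\theta_1=1/2$, and let $\theta_2$ be the product of the signs of the training observations. The centered cross validation criteria tend in probability to $1/4$ and $1$. Hence the first estimator is selected with probability tending to one, and its risk is $1/4$. Products over different training sets are orthogonal, so $\mathrm ER(\bar\theta_2)=\binom n{n/2}^{-1}$.

**Example 6.4 (out-of-bag selection).** This rule predicts $X_i$ by averaging over the training sets that omit it, and selects the $\bar\theta_k$ with the smallest resulting mean squared error. Let $\theta_1=0$, and let $\theta_2$ be $-\sqrt n$ times the training mean. Put $\xi=\sqrt n\,\bar X$, $s^2=n^{-1}\sum_i(X_i-\bar X)^2$ and $a=\sqrt n/(n-1)$.

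Then $\bar\theta_2=-\xi$, and its out-of-bag prediction of $X_i$ is $-\xi+a(X_i-\bar X)$. The two criteria are $\xi^2/n+s^2$ and $(1+n^{-1/2})^2\xi^2+(1-a)^2s^2$. The second estimator is thus selected when

$$(1+2n^{-1/2})\,\xi^2<(2a-a^2)s^2.$$

Here $\xi$ is standard normal and independent of $s^2$, which tends to one in probability. For large $n$ the expected risk is therefore at least $\frac12\mathrm E\xi^21\{\xi^2<n^{-1/2}\}$, which is of order $n^{-3/4}$. The oracle has risk zero.

## 7 Proofs

### 7.1 Proof of Lemmas 2.2 and 3.1

Write $R_k=R(\vartheta_k)$, $R_{kl}=R\big(\frac12(\vartheta_k+\vartheta_l)\big)$ and $G_{kl}=R_k-R_{kl}$. Let $v_{kl}$ and $J_{kl}$ be the values of $v$ and $J$ at $(\vartheta_k,\vartheta_l)$. The block size $u$ satisfies $u\ge t/(4b)$.

If $|\hat G_{kl}-G_{kl}|>x$, then at least $b$ of the $2b-1$ block averages deviate from $G_{kl}$ by more than $x$. By Chebyshev's inequality and independence, this has probability at most $\big(4v_{kl}/(ux^2)\big)^b$. Define

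$$Z=\max_{k,l}\frac{u\,(\hat G_{kl}-G_{kl})^2}{4e\,v_{kl}},$$

with $0/0=0$. Then $\mathrm P(Z>z)\le K^2(ez)^{-b}\le z^{-b}$.

Put $A=C_0DbZ/t$ and $y_{kl}=J_{kl}+\eta(R_k+R_l)/2$. Since $49\cdot16e\le C_0$, condition (2.6) gives

$$7|\hat G_{kl}-G_{kl}|\le A^{1/2}y_{kl}^{1-p/2}\le y_{kl}+A^{1/p}.$$

Let $o$ minimize $R_k$, and set

$$\Delta_k=R_k-R_o,\qquad r=\eta R_o+A^{1/p},\qquad\Gamma_{kl}=G_{kl}\vee G_{lk}=J_{kl}+\tfrac12|\Delta_k-\Delta_l|.$$

As $\eta\le1/2$, we have $y_{kl}\le J_{kl}+\frac12(\Delta_k\vee\Delta_l)+\eta R_o$. Consequently

$$7|\hat G_{kl}-G_{kl}|\le\Gamma_{kl}+\tfrac12(\Delta_k\wedge\Delta_l)+r\qquad\text{for all }k,l.\tag{7.1}$$

Note that $G_{lo}=\Gamma_{lo}\ge G_{ol}$ for every $l$. Put $g=G_{\hat ko}$. Because $J\ge0$, we have $g\ge\Delta_{\hat k}/2$.

Consider the first choice in (2.5). By (7.1), for every $l$,

$$3\hat G_{ol}-4\hat G_{lo}\le3G_{ol}-4G_{lo}+\Gamma_{lo}+r\le r.$$

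The definition of $\hat k$ then gives $3\hat G_{\hat ko}-4\hat G_{o\hat k}\le r$. A second use of (7.1) yields $3g-4G_{o\hat k}\le g+2r$. Hence

$$\Delta_{\hat k}=g-G_{o\hat k}\le\tfrac12(g+r).$$

Next consider the second choice. Its criterion at $l$ differs from $6G_{\hat kl}-\Gamma_{\hat kl}$ by at most the right side of (7.1) with $k=\hat k$. At $l=o$ the criterion is therefore at least $4g-r$. At $l=\hat l$ it is at most $6G_{\hat k\hat l}+g+r$. It follows that $G_{\hat k\hat l}\ge g/2-r/3$, and so

$$R_{\hat k\hat l}-R_o=\Delta_{\hat k}-G_{\hat k\hat l}\le\tfrac56r\le r.$$

This proves Lemma 2.2.

For Lemma 3.1 replace $R_k$ by $R_k+\lambda_k$, and $R_{kl}$ by $R_{kl}+(\lambda_k+\lambda_l)/2$. This changes neither $J_{kl}$ nor the errors $\hat G_{kl}-G_{kl}$. The same argument applies with $\eta=0$ and $p=1$. $\square$

### 7.2 Proof of Theorem 6.2

We use a sparse normal mixture, as in Ingster (1997). The candidates are low-degree truncations of a likelihood ratio, a device from the theory of testing (see Kunisky et al. (2019)). The point is that a polynomial of degree proportional to $\ell$ is an average over training sets of a statistic with moderate variance.

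*Choice of the degree.* Put $N=n/\log K$ and $\tau=\lfloor(\ell-1)/6\rfloor$, so that $\tau+1\ge\ell/7$. We claim that $\tau\le n^0/2$. If $n^0\ge n/3$, this follows from $\ell\le n$. Otherwise $\log(n/n^0)>1$, and $N\le2n$ gives $\ell-1\le1+\log(2n^0)\le2n^0$, which again proves the claim. For $i\le\tau$ it follows that

$$\frac{\binom ni}{\binom{n^0}i}=\prod_{j=0}^{i-1}\Big(1+\frac{n^1}{n^0-j}\Big)\le\Big(1+\frac{2n^1}{n^0}\Big)^\tau\le\Big(\frac n{n^0}\Big)^{2\tau}\le N.\tag{7.2}$$

*One coordinate.* Let $s=(\tau+1)/10$ and $\mu=\sqrt{s/n}$. Write $\mathrm E_0$ and $\mathrm E_\mu$ for expectations under independent normal variables $x_1,\dots,x_n$ with unit variance and mean $0$ or $\mu$. For $A\subset\{1,\dots,n\}$ set

$$z_A=\prod_{i\in A}\big(e^{\mu x_i-\mu^2/2}-1\big).$$

Under $\mathrm E_0$ these variables are orthogonal, with $\mathrm E_0z_A^2=(e^{\mu^2}-1)^{\#A}$. The likelihood ratio is $F=\sum_Az_A$, and $\mathrm E_0F^2=e^s$. For a training set $T$ define

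$$Q=\sum_{\#A\le\tau}z_A,\qquad Q_T=\sum_{A\subset T,\ \#A\le\tau}\frac{\binom n{\#A}}{\binom{n^0}{\#A}}\,z_A.$$

The statistic $Q_T$ is symmetric in the training observations, and its average over $T$ is $Q$. By orthogonality and (7.2),

$$\mathrm E_\mu Q=\mathrm E_0FQ=\mathrm E_0Q^2=qe^s,\qquad\mathrm E_0Q_T^2\le Nqe^s,\tag{7.3}$$

where $q$ is the probability that a binomial variable with parameters $n$ and $1-e^{-\mu^2}$ is at most $\tau$. This variable has mean at most $s$, so $q\ge9/10$ by Markov's inequality.

*The prior and the candidates.* Let $d=\lfloor\log_2K\rfloor$. Take $d$ groups of coordinates, each consisting of two blocks of $r$ coordinates. Put $\kappa=1/100$ and $\beta=\kappa\mu^2$, and define $\alpha>0$ by $r\alpha^2e^s=\kappa$. We let $r\to\infty$ with $n$, $n^0$ and $K$ fixed, so that $\alpha\to0$. All $o(1)$ terms refer to this limit.

Draw $h$ uniformly from $\{1,2\}^d$. It designates one block in each group. Given $h$, the coordinates of $\theta_0$ in the designated blocks are independent, equal to $\mu$ with probability $\alpha$ and to $0$ otherwise. All other coordinates are zero.

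For each $h$ define a candidate $\theta_h$ as follows. In a coordinate belonging to a block designated by $h$, it equals $\alpha\mu Q_T$, computed from that coordinate of the training observations. Elsewhere it is zero. Repeat candidates if necessary to obtain $K$ of them.

Let $\mathbf E$ denote expectation over the prior and the data. By (7.3),

$$\mathbf E\langle\theta_0,\bar\theta_h\rangle=dr\alpha^2\mu^2\,\mathrm E_\mu Q=qd\beta,$$

$$\mathbf E\|\bar\theta_h\|^2=dr\alpha^2\mu^2\big[(1-\alpha)\mathrm E_0Q^2+\alpha\mathrm E_\mu Q^2\big]=qd\beta+o(1).$$

In the same way $\mathbf E\|\theta_h(\mathbb P_T)\|^2\le Nqd\beta+o(1)$. Bounding variances by second moments, we conclude that

$$\mathbf E\Big[\|\bar\theta_h-\theta_0\|^2+\frac18\Big(V_h+\frac{W_h}N\Big)\Big]\le\mathbf E\|\theta_0\|^2-\frac34qd\beta+o(1).\tag{7.4}$$

*The Bayes risk.* Let $\theta^B$ be the posterior mean of $\theta_0$. Every estimator satisfies

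$$\mathbf E\|\tilde\theta-\theta_0\|^2\ge\mathbf E\|\theta_0\|^2-\mathbf E\|\theta^B\|^2.\tag{7.5}$$

The groups are independent, so we may treat them separately. Within one group let $F_j$ be the likelihood ratio of coordinate $j$. Let $H_1$ and $H_2$ be the products of $1-\alpha+\alpha F_j$ over the two blocks. Relative to $\theta_0=0$, the data of the group have marginal density $(H_1+H_2)/2$.

Fix $j$ in the first block, and let $H'$ be $H_1$ with the factor for $j$ omitted. Then $\theta_j^B=\alpha\mu F_jH'/(H_1+H_2)$. We have $H_1+H_2\ge2\big((1-\alpha)H'H_2\big)^{1/2}$, and $F_j$, $H'$ and $H_2$ are independent under $\theta_0=0$. Therefore

$$\mathbf E(\theta_j^B)^2=\alpha^2\mu^2\,\mathrm E_0\frac{F_j^2H'^2}{2(H_1+H_2)}\le\frac{\alpha^2\mu^2e^s}{4\sqrt{1-\alpha}}\;\mathrm E_0H'^{3/2}\;\mathrm E_0H_2^{-1/2}.$$

Each factor of these products has the form $1+w$, where $w\ge-\alpha$, $\mathrm E_0w=0$ and $\mathrm E_0w^2\le\kappa/r$. Hence $\mathrm E_0H'^2\le e^\kappa$. Furthermore $(1+w)^{-1}\le1-w+w^2/(1-\alpha)$, which gives $\mathrm E_0H_2^{-1}\le e^{\kappa/(1-\alpha)}$. By Jensen's inequality and summation over all $2dr$ coordinates,

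$$\mathbf E\|\theta^B\|^2\le\tfrac12e^{5\kappa/4}d\beta+o(1)\le0.51\,d\beta+o(1).\tag{7.6}$$

*Conclusion.* Since $3q/4\ge0.675$, inequalities (7.4)–(7.6) show that, for a sufficiently large $r$ that does not depend on $\tilde\theta$,

$$\mathbf E\|\tilde\theta-\theta_0\|^2-\mathbf E\Big[\|\bar\theta_h-\theta_0\|^2+\frac18\Big(V_h+\frac{W_h}N\Big)\Big]\ge0.16\,d\beta=\frac{0.16\,d(\tau+1)}{1000\,n}.$$

The prior has finite support, so the same inequality holds conditionally on some value of $(h,\theta_0)$. For this $\theta_0$, the minimum over $k$ in the theorem is at most its value at $h$. The bounds $\tau+1\ge\ell/7$ and $d\ge\frac12\log K$ complete the proof. $\square$
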